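\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{On the best possible improvement in a conditionally Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector $\theta$ from a compact set $\Theta\subset\R^p$ is observed in a conditionally Gaussian noise whose unknown random covariance matrix is at least $\lambda I_p$. We ask by how much the quadratic risk of the least squares estimate can be reduced, uniformly in $\theta$ and in the noise. We construct an estimator whose guaranteed gain exceeds Pchelintsev's bound for all values of the parameters. It works for every $p\geq1$ and needs no upper bound on the covariance. For convex $\Theta$ its gain is always at least one third of the best gain available when the noise is known to be $\mathcal N_p(0,\lambda I_p)$. For a convex body it attains, as $\lambda\to0$, the optimal value $4\lambda^2\mu(1+O(\sqrt\lambda))$, where $\mu$ is the first Dirichlet eigenvalue of $\Theta$. We also find the sharp asymptotic constant for every smooth connected domain. It coincides with the white noise constant if and only if the domain is convex.
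\end{abstract}

\noindent{\sl Keywords}: Conditionally Gaussian regression; Shrinkage; Restricted parameter; Second order minimaxity; Bellman equation.

\medskip
\noindent{\sl AMS subject classifications}: Primary: 62C20; Secondary: 62F30, 62F35

\section{Introduction}

James and Stein \cite{JS} showed that an observation $Y\sim\mathcal N_p(\theta,I_p)$ is an inadmissible estimate of its mean when $p\geq3$. Regression models with pulse noise lead to a version of their problem in which the covariance matrix is both random and unknown. One observes
\begin{equation}\label{model}
Y=\theta+\xi,\qquad Law(\xi|\cG)=\mathcal N_p(0,\cD(\cG)),
\end{equation}
where $\cG$ is a $\sigma$-algebra and $\theta$ lies in a known compact set $\Theta\subset\R^p$ with $d=\max_{\Theta}\|\theta\|>0$. An estimator $\delta$ is compared with the least squares estimate $Y$ through the risk difference
\[
\Delta_Q(\theta,\delta)=\E\|\delta(Y)-\theta\|^2-\E\|Y-\theta\|^2,
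\]
where $Q$ is the law of $\xi$.

Pchelintsev \cite[Theorem 2.1]{P11} assumed that $p\geq2$, $\lambda_{min}(\cD(\cG))\geq\lambda$ and $\E\lambda_{max}(\cD(\cG))\leq a^*$. He proved that the estimator $(1-c/\|Y\|)Y$ satisfies
\begin{equation}\label{old}
\Delta_Q\leq-c^2,\qquad c=(p-1)\lambda\gamma_p,\qquad
\gamma_p=\E\frac1{d+\sqrt{a^*}\|Z\|}.
\end{equation}
Here and below $Z\sim\mathcal N_p(0,I_p)$. Estimators of this form were then used in \cite{P13,KPP,PPP}. The bound in \cite{P13} is again \eqref{old}. In \cite{PPP}, which treats L\'evy noise, the constant is $c=(p-1)\lambda/(d+\sqrt{p\bar\sigma})$ in our notation, where $\bar\sigma\geq\lambda$ bounds the variance of a coordinate. These results do not say how large a uniform reduction of the risk is possible.

For the known noise $\mathcal N_p(0,\lambda I_p)$ the asymptotic answer is classical. By the work of Levit \cite{Le}, Berkhin and Levit \cite{BL} and Bickel \cite{Bi}, the best reduction on a regular domain is $4\lambda^2\mu(1+o(1))$ as $\lambda\to0$, where $\mu$ is the first Dirichlet eigenvalue of the domain. That theory does not cover \eqref{model}, where the covariance is unknown and may be anisotropic and unbounded.

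In this paper we study estimators of the form
\begin{equation}\label{est}
\theta^*=\Pi_K\bigl(Y-w(Y)\bigr),
\end{equation}
where $\Pi_K$ is the projection onto the convex hull $K$ of $\Theta$ and $w$ is the gradient of a convex function. The monotonicity of $w$ makes the excess of the noise over $\mathcal N_p(0,\lambda I_p)$ harmless. The main point is that monotonicity costs little. Optimizing the risk bound for \eqref{est} leads to a Bellman equation, and this equation has a convex solution. Theorem \ref{main} shows that the resulting bound is strictly better than \eqref{old}. On convex sets it is optimal up to the factor $3$ for all $p$ and $\lambda$, and on convex bodies it is asymptotically exact.

Several of the tools are standard: Stein's identity \cite{St}, the use of the information inequality as in \cite{HL}, and the Bellman equation of ergodic control (see \cite{ABG}). The link between risk differences, differential inequalities and diffusions goes back to Brown \cite{Br}. The special role of convex sets is suggested by the log-concavity of their first eigenfunction \cite{BrL}, although the proofs do not use this fact.

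Section \ref{sec:main} contains the main theorem. Section \ref{sec:ball} gives estimators in closed form for a ball. Section \ref{sec:non} determines the sharp constant for non-convex sets. Section \ref{sec:appl} treats two regression models. The longer technical proofs are in the Appendix.

\section{The upper bound for the risk difference}\label{sec:main}

Fix $\lambda>0$ and write $a^*=\kappa\lambda$ with $1\leq\kappa<\infty$. The conditions of \cite{P11} are

\medskip
$(\mathbf{C_1})$\quad $\lambda_{min}(\cD(\cG))\geq\lambda$ a.s.;

$(\mathbf{C_2})$\quad $\E\lambda_{max}(\cD(\cG))\leq\kappa\lambda$.

\medskip\noindent
Let $\cQ_\kappa$ be the class of conditionally Gaussian laws satisfying them. In particular, $\cQ_1$ consists of the single law $\mathcal N_p(0,\lambda I_p)$. Let $\cQ_\infty$ be the class of all laws satisfying

\medskip
$(\mathbf{C})$\quad $\xi$ is distributed as $\sqrt\lambda Z+\eta$, where $\eta$ is independent of $Z$, $\E\eta=0$ and $\E\|\eta\|^2<\infty$.

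\medskip\noindent
We have $\cQ_\kappa\subset\cQ_\infty$: take $\eta=(\cD(\cG)-\lambda I_p)^{1/2}\tilde Z$, where $\tilde Z$ is a copy of $Z$ and $Z,\tilde Z,\cG$ are independent. For $1\leq\kappa\leq\infty$ define the \emph{optimal gain}
\[
G_\kappa(\Theta,\lambda)=\sup_\delta\ \inf_{\theta\in\Theta}\ \inf_{Q\in\cQ_\kappa}\bigl(-\Delta_Q(\theta,\delta)\bigr),
\]
the supremum being over all estimators. Then $G_\infty\leq G_\kappa\leq G_1$. Since
\begin{equation}\label{proj}
\|\Pi_Kz-\theta\|^2\leq\|z-\theta\|^2-\dist^2(z,K),\qquad\theta\in K,
\end{equation}
it is enough to consider estimators with values in $K$.

For a bounded open set $\Omega$ let
\[
\mu(\Omega)=\min\Bigl\{\int\|\nabla\varphi\|^2:\ \varphi\in H^1_0(\Omega),\ \int\varphi^2=1\Bigr\}
\]
be its first Dirichlet eigenvalue. Put $K(t)=\{y:\dist(y,K)<t\}$.

\begin{theorem}\label{main}
Let $p\geq1$, $\lambda>0$, and let $\Theta\subset\R^p$ be compact with convex hull $K$. There are a field $w$ and a number $\Gamma$, depending only on $K$ and $\lambda$, such that the estimator \eqref{est} satisfies
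\[
\sup_{\theta\in K}\ \sup_{Q\in\cQ_\infty}\Delta_Q(\theta,\theta^*)\leq-\Gamma,
\]
and the following three bounds hold:
\begin{align}
\Gamma&\geq\Bigl(\frac{p\lambda}{d+\sqrt{p\lambda}}\Bigr)^2,\label{b1}\\
\Gamma&\geq4\lambda^2\mu\bigl(K(6\sqrt{p\lambda})\bigr),\label{b2}\\
\Gamma&\geq\tfrac13\,G_1(K,\lambda).\label{b3}
\end{align}
\end{theorem}

\begin{proof}
Dividing $Y$ and $K$ by $\sqrt\lambda$, we may assume that $\lambda=1$. For a $C^1$ field $w$ put
\begin{align}
\cH(w)(y)&=2\dv w(y)-\|w(y)\|^2+\dist^2(y-w(y),K)\notag\\
&=2\dv w(y)+\min_{k\in K}\bigl\{\|y-k\|^2-2(y-k)\cdot w(y)\bigr\}.\label{H}
\end{align}
We need three lemmas.

\begin{lemma}\label{risk}
Let $w$ be the gradient of a convex $C^2$ function with bounded Hessian. Then the estimator \eqref{est} satisfies $\Delta_Q(\theta,\theta^*)\leq-\E\,\cH(w)(Y)$ for all $\theta\in K$ and $Q\in\cQ_\infty$.
\end{lemma}

Indeed, \eqref{proj} gives
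\[
\Delta_Q(\theta,\theta^*)\leq\E\bigl[\|w(Y)\|^2-2(Z+\eta)\cdot w(Y)-\dist^2(Y-w(Y),K)\bigr].
\]
Stein's identity, applied conditionally on $\eta$, gives $\E\,Z\cdot w(Y)=\E\dv w(Y)$. Since $\eta$ is centered and independent of $Z$, and $w$ is monotone,
\[
\E\,\eta\cdot w(Y)=\E\,\eta\cdot\bigl(w(\theta+Z+\eta)-w(\theta+Z)\bigr)\geq0.
\]
This proves Lemma \ref{risk}.

\begin{lemma}\label{info}
Let $\delta$ be an estimator with values in $K$, let $f(y)=y-\delta(y)$ and $b(x)=\E f(x+Z)$. Then $b$ is smooth and, for $Q=\mathcal N_p(0,I_p)$,
\[
-\Delta_Q(x,\delta)\leq2\dv b(x)-\|b(x)\|^2-\|\nabla b(x)\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{lemma}

This is the information inequality. We have $\partial_lb_i(x)=\E f_i(x+Z)Z_l$, so $-\Delta_Q(x,\delta)=2\dv b(x)-\E\|f(x+Z)\|^2$. It remains to apply Bessel's inequality for the orthonormal system $1,Z_1,\dots,Z_p$.

\begin{lemma}\label{bell}
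There are $u\in C^2(\R^p)$ and $\Gamma\in\R$ such that, for all $y$,
\begin{equation}\label{eq}
\cH(\nabla u)(y)=\Gamma,\qquad0\leq\nabla^2u(y)\leq\tfrac12I_p,\qquad y-2\nabla u(y)\in K.
\end{equation}
Moreover, if $\tilde u\in C^2(\R^p)$ satisfies $\nabla^2\tilde u\leq\frac12I_p$ and $\cH(\nabla\tilde u)\geq\gamma$ everywhere, then $\Gamma\geq\gamma$.
\end{lemma}

This lemma is proved in the Appendix. We take $w=\nabla u$. Lemma \ref{risk} then gives $\Delta_Q\leq-\Gamma$, and it remains to bound $\Gamma$ from below. Write $V(y)=\dist^2(y-w(y),K)$.

\medskip
\emph{Proof of \eqref{b1}.} Let $\tilde u=\beta\|y\|^2/2$ with $0<\beta<1/2$. For $r=\|y\|$,
\[
\cH(\nabla\tilde u)\geq2\beta p-\beta^2r^2+\bigl((1-\beta)r-d\bigr)_+^2
\geq2\beta p-\frac{\beta^2d^2}{1-2\beta},
\]
by minimization in $r$. Choose $1-2\beta=d/\sqrt{d^2+4p}$. Lemma \ref{bell} gives
\[
\Gamma\geq\Bigl(\frac{2p}{d+\sqrt{d^2+4p}}\Bigr)^2\geq\Bigl(\frac p{d+\sqrt p}\Bigr)^2.
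\]

\emph{Proof of \eqref{b2}.} Now let $r=\dist(y,K)$. Outside $K$ this function is locally $C^{1,1}$ and $\|\nabla r\|=1$. The map $r\nabla r=y-\Pi_Ky$ is $1$-Lipschitz, so $\dv\nabla r\leq(p-1)/r$ a.e. Since $y-2w(y)\in K$, we have $w\cdot\nabla r\geq r/2$. Hence, by \eqref{eq},
\[
V=\Gamma+\|w\|^2-2\dv w\geq r^2/4-p.
\]
Put $r_0=2\sqrt{p+1}$. Almost everywhere on $\{r\geq r_0\}$ we obtain
\begin{equation}\label{out}
V\geq1,\qquad\dv\nabla r-w\cdot\nabla r\leq0.
\end{equation}
Let $\chi(r)=1$ for $r\leq r_0$ and $\chi(r)=\cos((r-r_0)/2)$ for $r_0\leq r\leq r_0+\pi$. The function $\psi=e^{-u/2}\chi(r)$ is $C^{1,1}$ on the closure of $\Omega=K(r_0+\pi)$, is positive in $\Omega$ and vanishes on $\partial\Omega$. By \eqref{eq},
\[
4\dv\nabla\psi=(V-\Gamma)\psi+4e^{-u/2}\bigl[\chi''+\chi'(\dv\nabla r-w\cdot\nabla r)\bigr]\quad\mbox{a.e.}
\]
For $r<r_0$ the bracket is absent and $V\geq0$. For $r>r_0$ we have $4\chi''=-\chi$, $\chi'\leq0$ and \eqref{out}. In both cases $4\dv\nabla\psi\geq-\Gamma\psi$. Multiplying by $\psi$ and integrating over $\Omega$, we get $\Gamma\geq4\mu(\Omega)$. Since $r_0+\pi\leq6\sqrt p$, this proves \eqref{b2}.

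\medskip
\emph{Proof of \eqref{b3}.} By \eqref{eq}, $u(y)=\|y\|^2/4+O(1+\|y\|)$. Let $m$ be the probability density proportional to $e^{-u}$. For every $C^1$ field $v$ with bounded derivative,
\begin{equation}\label{parts}
\int(\dv v)\,m=\int(v\cdot w)\,m.
\end{equation}
Put $H=\nabla^2u$ and $S=\int\|w\|^2m=\int(\tr H)\,m$. Integrating the equation in \eqref{eq} against $m$ gives
\[
\Gamma=S+\int Vm\geq S.
\]
Suppose that an estimator $\delta$ with values in $K$ satisfies $-\Delta_Q(x,\delta)\geq g$ for all $x\in K$ and $Q=\mathcal N_p(0,I_p)$. Take $b$ from Lemma \ref{info} and set
\[
k(y)=y-2w(y)\in K,\qquad v(y)=b(k(y)),\qquad B(y)=(\nabla b)(k(y)).
\]
Then $\dv v=\tr B-2\tr(BH)$. Lemma \ref{info} at the point $k(y)$ gives
\begin{align*}
g&\leq2\dv v-\|v\|^2+4\tr(BH)-\|B\|_F^2\\
&\leq2\dv v-\|v\|^2+4\|H\|_F^2\ \leq\ 2\dv v-\|v\|^2+2\tr H,
\end{align*}
because $0\leq H\leq I_p/2$. Integrating against $m$ and using \eqref{parts}, we find
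\[
g\leq\int\bigl(2v\cdot w-\|v\|^2\bigr)m+2S\leq3S\leq3\Gamma.
\]
This proves \eqref{b3} and the theorem.
\end{proof}

\begin{remark}
The bound \eqref{b1} alone is strictly better than \eqref{old}. Indeed, $a^*\geq\lambda$, the function $x\mapsto x/(dx+\sqrt\lambda)$ is concave and increasing, and $\E\|Z\|^{-1}=\E\|Z\|/(p-1)\leq\sqrt p/(p-1)$. By Jensen's inequality,
\[
(p-1)\lambda\gamma_p\leq\Bigl(\frac d{(p-1)\lambda}+\frac1{\sqrt{p\lambda}}\Bigr)^{-1}<\frac{p\lambda}{d+\sqrt{p\lambda}}.
\]
The right-hand side also exceeds the constant of \cite{PPP}.
\end{remark}

\begin{corollary}\label{convex}
If $\Theta$ is compact and convex, then $\Gamma\leq G_\kappa(\Theta,\lambda)\leq3\Gamma$ for all $1\leq\kappa\leq\infty$. If in addition $\Theta$ contains a ball of radius $\rho>0$ and $\mu=\mu(\operatorname{int}\Theta)$, then
\begin{equation}\label{two}
\frac{4\lambda^2\mu}{(1+6\sqrt{p\lambda}/\rho)^2}\leq\Gamma\leq G_\kappa(\Theta,\lambda)\leq\frac{4\lambda^2\mu}{1+4\lambda\mu/p}.
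\end{equation}
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{b3}. The set $K(t)$ lies in the image of $K$ under the dilation with ratio $1+t/\rho$ about the centre of the ball. So \eqref{b2} gives the left inequality in \eqref{two}.

The right inequality is the van Trees bound (see \cite{GL}), whose proof we include. Let $\lambda=1$, let $\varphi$ be the normalized first eigenfunction, and let $b$ be as in Lemma \ref{info}. For $t=\int(\dv b)\varphi^2=-2\int\varphi\,b\cdot\nabla\varphi$ we have
\[
\int\|b\|^2\varphi^2\geq\frac{t^2}{4\mu},\qquad\int\|\nabla b\|_F^2\varphi^2\geq\frac{t^2}p.
\]
Integrating the inequality of Lemma \ref{info} against $\varphi^2$ gives
\[
G_1\leq\max_t\Bigl\{2t-\frac{t^2}{4\mu}-\frac{t^2}p\Bigr\}=\frac{4\mu}{1+4\mu/p}.\qedhere
\]
\end{proof}

\begin{remark}
The gain in \eqref{old} is at most $(p-1)^2\lambda^2/d^2$. As $\lambda\to0$, Theorem \ref{main} multiplies this by $4\mu d^2/(p-1)^2$. The factor exceeds $23$ for a centered disc and equals $\pi^2$ for a centered ball in $\R^3$. For the box $\prod[-l_i,l_i]$ it is $\pi^2(\sum l_i^2)(\sum l_i^{-2})/(p-1)^2$, which is unbounded in each dimension $p\geq2$.
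\end{remark}

\section{Improved estimation on a ball}\label{sec:ball}

In this section $\Theta=\{\|\theta\|\leq d\}$. The estimators below depend only on $p$, $d$ and $\lambda$, and their risk bounds hold on every subset of the ball.

Let $\nu=p/2-1$, and let $j=j_1<j_2<\dots$ be the positive zeros of the Bessel function $J_\nu$. Then $\mu=j^2/d^2$. We use the classical formulas (see \cite[Chapter XV]{Wa})
\begin{gather}
\frac{J_{\nu+1}(x)}{J_\nu(x)}=\sum_n\frac{2x}{j_n^2-x^2},\qquad
\frac{I_{\nu+1}(x)}{I_\nu(x)}=\sum_n\frac{2x}{j_n^2+x^2},\label{ML}\\
\sum_nj_n^{-2}=\frac1{2p},\qquad\sum_nj_n^{-4}=\frac1{2p^2(p+2)},\label{Ray}
\end{gather}
where $I_\nu$ is the modified Bessel function. Set
\[
R=\sqrt{(d+4\sqrt\lambda)^2+4(p-1)\lambda},\qquad c=\frac{2j\lambda}R,\qquad
W_0(r)=c\,\frac{J_{\nu+1}(jr/R)}{J_\nu(jr/R)}.
\]
This Bessel ratio is the one that arises in the white noise asymptotics \cite{BL,Bi}.

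\begin{proposition}\label{ball}
The equation $r-W_0(r)=d$ has a smallest root $r_1$ in $(0,R)$. The estimator
\[
\delta(Y)=\begin{cases}\bigl(1-W_0(\|Y\|)/\|Y\|\bigr)Y,&\|Y\|\leq r_1,\\ d\,Y/\|Y\|,&\|Y\|>r_1,\end{cases}
\]
satisfies, for all $p\geq1$, $\theta\in\Theta$ and $Q\in\cQ_\infty$,
\[
\Delta_Q(\theta,\delta)\leq-c^2=-\frac{4j^2\lambda^2}{(d+4\sqrt\lambda)^2+4(p-1)\lambda}.
\]
Also, $\Gamma\geq c^2$ in Theorem \ref{main}.
\end{proposition}

\begin{proof}
Let $\lambda=1$. Bessel's equation gives
\begin{equation}\label{ric}
2W_0'+2(p-1)W_0/r-W_0^2=c^2\quad\mbox{on }(0,R).
\end{equation}
By \eqref{ML}, $W_0(r)=\sum_n4r/(R_n^2-r^2)$ with $R_n=Rj_n/j$. Thus $W_0$ is increasing and convex, $W_0(0)=0$, and $2pW_0'(0)=c^2$ by \eqref{ric}.

The series also shows that $W_0(r)-2/(R-r)$ is increasing and extends analytically to $r=R$. Its value there is $(p-1)/R$, as one sees from the terms of order $(R-r)^{-1}$ in \eqref{ric}. So $W_0(R-2)\leq1+(p-1)/R$, and
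\[
M:=\max_{0\leq r<R}\bigl(r-2W_0(r)\bigr)\geq R-4-\frac{2(p-1)}R\geq d.
\]
The last step uses $R-(d+4)=4(p-1)/(R+d+4)$. The maximum is attained at an interior point $r_2$, where $W_0'(r_2)=1/2$.

Define $W=W_0$ on $[0,r_2]$ and $W(r)=(r-M)/2$ for $r\geq r_2$. This is a convex $C^1$ function with $0<W'\leq1/2$. The field $w(y)=W(\|y\|)y/\|y\|$ is therefore the gradient of a $C^2$ function with Hessian between $0$ and $I_p/2$. For $r=\|y\|$,
\[
\cH(w)=2W'+2(p-1)W/r-W^2+(r-W-d)_+^2.
\]
For $r\leq r_2$ this is at least $c^2$ by \eqref{ric}. For $r\geq r_2$ we have $r-W-d=W+M-d\geq W$, so convexity gives $\cH(w)\geq2pW'(0)=c^2$. Finally, $r-W(r)$ is increasing and exceeds $d$ at $r_2$. Hence $r_1$ exists and $\delta(Y)=\Pi_\Theta(Y-w(Y))$. Lemmas \ref{risk} and \ref{bell} finish the proof.
\end{proof}

\begin{remark}
The linear estimator $(1-\beta)Y$ has risk difference at most $\beta^2(d^2+p\lambda)-2\beta p\lambda$. Its gain for the best $\beta$ is $p^2\lambda^2/(d^2+p\lambda)$, which is preferable to $c^2$ for small $d$. The ratio of this gain to the upper bound in \eqref{two} is at least $\min(1,p^2/(4j^2))$, and this tends to $1$ as $p\to\infty$. For bounded $p$, the ratio of $c^2$ to the same upper bound tends to $1$ as $d^2/\lambda\to\infty$. So the better of the two estimators has gain $G_\kappa(\Theta,\lambda)(1-o(1))$ whenever $p+d^2/\lambda\to\infty$, uniformly in $\kappa$.
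\end{remark}

For moderate radii the problem can be solved exactly. The Bayes estimator for the noise $\mathcal N_p(0,\lambda I_p)$ and the uniform prior on $\partial\Theta$ is
\[
\delta_0(y)=d\,\frac{I_{\nu+1}(d\|y\|/\lambda)}{I_\nu(d\|y\|/\lambda)}\,\frac y{\|y\|}.
\]
Marchand and Perron \cite{MP} proved that for this noise $\delta_0$ is minimax on $\Theta$ whenever $d^2\leq p\lambda$. In other words, it attains $G_1(\Theta,\lambda)$.

\begin{proposition}
If $d^2\leq p\lambda/2$, then $G_\kappa(\Theta,\lambda)=G_1(\Theta,\lambda)$ for all $1\leq\kappa\leq\infty$, and $\delta_0$ attains this gain on $\cQ_\kappa$.
\end{proposition}

\begin{proof}
Let $\lambda=1$, $\tau=d^2/p$ and $\alpha_n=j_n/d$. By \eqref{ML}, $\delta_0=2\sum_nT_{\alpha_n}$, where $T_\alpha(y)=y/N$, $N=r^2+\alpha^2$ and $r=\|y\|$. For a unit vector $e$ and $s=y\cdot e$,
\[
\partial_eT_\alpha=\frac eN-\frac{2sy}{N^2},\qquad
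\partial_e^2T_\alpha=-\frac{2y}{N^2}-\frac{4s}N\,\partial_eT_\alpha.
\]
Consequently,
\[
\|\partial_eT_\alpha\|\leq\frac1N\leq\frac1{\alpha^2},\qquad
\|\partial_e^2T_\alpha\|\leq\frac{6r}{N^2}\leq\frac2{\alpha^3},\qquad
y\cdot\partial_e^2T_\alpha\leq\frac{2r^2}{N^2}\leq\frac1{2\alpha^2}.
\]
By \eqref{Ray} and the Cauchy--Schwarz inequality, $\sum\alpha_n^{-2}=\tau/2$ and $d\sum\alpha_n^{-3}\leq\tau^2/2$. Also, $\delta_0(y)$ is $y$ times a number in $[0,\tau]$. Hence, for $\theta\in\Theta$,
\[
\tfrac12\partial_e^2\|\delta_0-\theta\|^2=\|\partial_e\delta_0\|^2+\delta_0\cdot\partial_e^2\delta_0-\theta\cdot\partial_e^2\delta_0
\leq\tau^2+\tfrac12\tau^2+2\tau^2<1.
\]
So $y\mapsto\|\delta_0(y)-\theta\|^2-\|y-\theta\|^2$ is concave. By Jensen's inequality in $\eta$, the maximum of $\Delta_Q(\theta,\delta_0)$ over $\cQ_\infty$ is attained at $\mathcal N_p(0,I_p)$. It remains to apply the theorem of \cite{MP}.
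\end{proof}

\section{Improved estimation on a non-convex set}\label{sec:non}

By Corollary \ref{convex}, condition $(\mathbf{C_2})$ does not affect the leading term of the optimal gain on a convex body. On other sets it does. For a smooth field $v$, a symmetric matrix $A$ and $1\leq\kappa<\infty$ put
\[
F_A(v)=2\tr(A\nabla v)-\|v\|^2,\qquad F(v)=\min_{I_p\leq A\leq\kappa I_p}F_A(v).
\]
The first term of $F$ is twice Pucci's minimal operator (see \cite{CC}) of the symmetric part of $\nabla v$. Both $F_A$ and $F$ are concave in $v$. Define
\[
\Lambda_\kappa(\Theta)=\sup_{v\in C_c^\infty(\R^p;\R^p)}\ \min_{x\in\Theta}F(v)(x).
\]
This number is positive, as one sees by taking $v(x)=\beta x$ near $\Theta$ with small $\beta>0$.

\begin{theorem}\label{non}
Let $\Theta$ be the closure of a bounded connected open set $\Omega\subset\R^p$ with $C^\infty$ boundary, and let $1\leq\kappa<\infty$. Then
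\begin{equation}\label{lim}
\lim_{\lambda\to0}\lambda^{-2}G_\kappa(\Theta,\lambda)=\Lambda_\kappa(\Theta).
\end{equation}
Moreover, $\Lambda_\kappa(\Theta)\leq4\mu(\Omega)$. For $\kappa>1$ equality holds if and only if $\Theta$ is convex.
\end{theorem}

\begin{proof}
The limit \eqref{lim} is established in the Appendix. Let $\varphi>0$ be the normalized first eigenfunction of $\Omega$, let $\mu=\mu(\Omega)$ and $v_0=-2\nabla\log\varphi$. Integration by parts gives, for $v\in C_c^\infty(\R^p;\R^p)$,
\begin{equation}\label{square}
\int_\Omega F_{I_p}(v)\,\varphi^2=4\mu-\int_\Omega\|v-v_0\|^2\varphi^2.
\end{equation}
Hence $\Lambda_\kappa\leq4\mu$. For convex $\Theta$ equality follows from \eqref{two} and \eqref{lim}.

Conversely, let $\kappa>1$ and $\Lambda_\kappa=4\mu$. Choose $v_n$ with $F(v_n)\geq4\mu-1/n$ on $\Theta$. By \eqref{square}, $v_n\to v_0$ in $L^2_{loc}(\Omega)$. Passing to the limit in distributions, we get $F_A(v_0)\geq4\mu$ in $\Omega$ whenever $I_p\leq A\leq\kappa I_p$. On the other hand, $F_{I_p}(v_0)=4\mu$. Taking $A=I_p+(\kappa-1)ee^{\top}$ with a unit vector $e$, we see that $U=-\log\varphi$ has a nonnegative Hessian throughout $\Omega$.

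The sublevel sets of $U$ are compact in $\Omega$. Consider the pairs $(x,y)\in\Omega\times\Omega$ for which the segment $[x,y]$ lies in $\Omega$. They form a nonempty open set. This set is also relatively closed, because $U\leq\max(U(x),U(y))$ on each such segment. As $\Omega\times\Omega$ is connected, $\Omega$ is convex.
\end{proof}

\section{Improved estimation in two regression models}\label{sec:appl}

Consider first the continuous time model of \cite{P11},
\[
dy_t=\sum_{i=1}^p\theta_i\phi_i(t)\,dt+d\xi_t,\qquad
d\xi_t=a\xi_t\,dt+dL_t,\qquad0\leq t\leq n,
\]
with $\xi_0=0$ and an integer $n\geq1$. The functions $\phi_i$ are bounded, $1$-periodic and orthonormal in $L_2[0,1]$. Here $L=\varrho_1B+\varrho_2z$, where $B$ is a standard Brownian motion. We allow $z$ to be any centered square integrable L\'evy process independent of $B$. The least squares estimate has coordinates $\hat\theta_i=n^{-1}\int_0^n\phi_i\,dy$.

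\begin{proposition}
Let $|\varrho_1|\geq\varrho>0$ and $-a_0\leq a\leq0$, where $\varrho$ and $a_0$ are known. If $a_0>0$, assume that $\int_0^1\phi_i=0$ for all $i$. Then $\hat\theta-\theta$ satisfies $(\mathbf C)$ with
\[
\lambda=\frac{\varrho^2}{n(1+a_0^2/\pi^2)}.
\]
Thus Theorem \ref{main} and Proposition \ref{ball} apply to $Y=\hat\theta$, whatever $\varrho_2$ and $z$ are.
\end{proposition}

\begin{proof}
For a unit vector $x$ put $f=\sum x_i\phi_i$, $q(s)=\int_s^ne^{a(t-s)}f(t)\,dt$ and $h=f+aq$. Then $x\cdot(\hat\theta-\theta)=n^{-1}\int_0^nh\,dL$. The contribution of $z$ is centered and independent of the Gaussian contribution of $B$. So it suffices to show that $\int_0^nh^2\geq n/(1+a^2/\pi^2)$.

This is clear for $a=0$. Otherwise $\Phi(t)=\int_0^tf$ vanishes at the integers. Therefore $\int_0^nf\Phi=0$, and $\int_0^n\Phi^2\leq n/\pi^2$ by Wirtinger's inequality. Since $q'=-h$ and $q(n)=0$,
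\[
n=\int_0^nf^2=\int_0^nh\,(f-a\Phi)\leq\Bigl(\int_0^nh^2\Bigr)^{1/2}\bigl(n(1+a^2/\pi^2)\bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{remark}
Some restriction on the $\phi_i$ is necessary when $a<0$. For $\phi_1\equiv1$ the error $\hat\theta_1-\theta_1=\xi_n/n$ has variance $O(n^{-2})$. So the value $\lambda=\varrho_1^2/n$ used in \cite{P11} is not available in general.
\end{remark}

The second model of \cite{P11} is \eqref{model} with a stationary Gaussian autoregression $\xi_k=a\xi_{k-1}+\varepsilon_k$, where $|a|\leq\alpha<1$ and the innovations have unit variance. The covariance matrix is a Toeplitz matrix with symbol $|1-ae^{it}|^{-2}\geq(1+\alpha)^{-2}$. Hence Theorem \ref{main} applies with $\lambda=(1+\alpha)^{-2}$ for every $p\geq1$, whereas the corresponding proposition in \cite{P11} assumes $p>(1-\alpha)^{-2}$.

\section{Conclusions}

On a convex parameter set, ignorance of the noise beyond its Gaussian component $\mathcal N_p(0,\lambda I_p)$ costs at most a factor $3$ in the guaranteed gain. On a convex body it costs nothing to leading order as $\lambda\to0$. One estimator achieves both statements. On a smooth non-convex domain, every $\kappa>1$ strictly lowers the leading constant. We do not claim that the numbers $3$ and $6$ in Theorem \ref{main} are the best possible. For a general $K$ the field $w$ is defined through \eqref{eq} and is not given in closed form.

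\section{Appendix}

\subsection{Proof of Lemma \ref{bell}}

Equation \eqref{eq} is the Bellman equation for minimizing the long-run average of $\|X_t-k_t\|^2$, where $dX_t=(k_t-X_t)dt+\sqrt2\,dB_t$ and the control $k_t$ lies in $K$. We construct its solution directly, by discretizing time.

Let $0<h<1$, $\alpha=1/(2-h)$ and $s_K(z)=\max_{k\in K}k\cdot z$. Let $\mathcal C_h$ be the set of convex functions $v$ on $\R^p$ with $v(0)=0$ such that $q(y)=\alpha\|y\|^2/2-v(y)$ is convex and
\begin{equation}\label{incr}
q(y+z)-q(y)\leq\alpha s_K(z)\quad\mbox{for all }y,z.
\end{equation}
The set $\mathcal C_h$ contains $\alpha\|y\|^2/2-\alpha k\cdot y$ for $k\in K$. It is convex and, by the Arzel\`a--Ascoli theorem, compact for locally uniform convergence. Each $v\in\mathcal C_h$ has an $\alpha$-Lipschitz gradient, since both $v$ and $q$ are convex. By \eqref{incr}, $y-\nabla v(y)/\alpha\in K$.

For $v\in\mathcal C_h$ define
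\[
Tv(y)=\min_{k\in K}\Bigl\{\frac h2\|y-k\|^2+\E\,v\bigl((1-h)y+hk+\sqrt{2h}Z\bigr)\Bigr\}.
\]
The expression in braces is jointly convex in $(y,k)$ and $K$ is convex, so $Tv$ is convex. We have $h+\alpha(1-h)^2=\alpha$ and $1-\alpha(1-h)=\alpha$. So, up to a term depending only on $k$, the expression equals
\[
\frac\alpha2\|y\|^2-\Bigl[\alpha h\,k\cdot y+\E\,q\bigl((1-h)y+hk+\sqrt{2h}Z\bigr)\Bigr].
\]
The function of $y$ in brackets is convex and satisfies \eqref{incr}. Both properties are preserved by adding constants and taking the maximum over $k$. Thus $v\mapsto Tv-Tv(0)$ maps $\mathcal C_h$ into itself. It is continuous by dominated convergence. The Schauder--Tychonoff theorem gives $v_h\in\mathcal C_h$ and $\Gamma_h\in\R$ with $Tv_h=v_h+h\Gamma_h/2$.

Since $\nabla v_h$ is $1$-Lipschitz, this identity implies, locally uniformly in $y$,
\begin{multline}\label{disc}
\Gamma_h=\frac2h\bigl(\E\,v_h(y+\sqrt{2h}Z)-v_h(y)\bigr)\\
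+\min_{k\in K}\bigl\{\|y-k\|^2-2(y-k)\cdot\nabla v_h(y)\bigr\}+O(\sqrt h).
\end{multline}
Along a sequence $h\to0$, the functions $v_h$ and their gradients converge locally uniformly to some $u$ and $\nabla u$. The functions $u$ and $\|y\|^2/4-u$ are convex, and $y-2\nabla u(y)\in K$.

By the heat equation, the first term on the right of \eqref{disc} is $2\dv\nabla\bar v_h$, where $\bar v_h(y)=h^{-1}\int_0^h\E\,v_h(y+\sqrt{2t}Z)\,dt$. As $|\bar v_h-v_h|\leq ph$, this term tends to $2\dv\nabla u$ in distributions. Hence $\Gamma_h$ converges to some $\Gamma$, and by \eqref{H} we have $\cH(\nabla u)=\Gamma$ in distributions. This equation shows that the Laplacian of $u$ is locally Lipschitz. Interior elliptic regularity gives $u\in C^2$, and \eqref{eq} follows.

Now let $\tilde u$ be as in the lemma and let $0<t<1$. We have
\[
u(y)=\|y\|^2/4+O(1+\|y\|),\qquad\tilde u(y)\leq\|y\|^2/4+O(1+\|y\|).
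\]
So $u-t\tilde u$ attains its minimum at some $y_0$. At this point $\nabla u=t\nabla\tilde u$ and $\nabla^2u\geq t\nabla^2\tilde u$. By \eqref{H}, $\cH$ is concave and $\cH(0)\geq0$. Therefore $\Gamma\geq\cH(t\nabla\tilde u)(y_0)\geq t\gamma$. Let $t\to1$.\qed

\subsection{Proof of the lower bound in \eqref{lim}}

Fix $v\in C_c^\infty(\R^p;\R^p)$ and $\tau>0$. For $\lambda\leq1$ consider $\delta(Y)=\Pi_K(Y-\lambda v(Y))$. Let $\theta\in\Theta$ and $Q\in\cQ_\kappa$. Write $\cD(\cG)=\lambda A$ and $t=\lambda_{max}(\cD(\cG))=\lambda\|A\|$, where $\|A\|\geq1$ is the operator norm. By \eqref{proj} and Stein's identity conditionally on $\cG$,
\[
-\Delta_Q(\theta,\delta)\geq\E\bigl[\lambda^2F_A(v)(Y)+\dist^2(Y-\lambda v(Y),K)\bigr].
\]
The functions $\nabla v$ and $\|v\|^2$ are bounded and Lipschitz, and $\E(\|\xi\|\,|\,\cG)\leq\sqrt{pt}$. So, with $C$ depending only on $v$ and $p$,
\begin{equation}\label{err}
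\E\bigl(\lambda^2F_A(v)(Y)\,|\,\cG\bigr)\geq\lambda^2F_A(v)(\theta)-C\lambda t\min(1,\sqrt t).
\end{equation}
Put $M=2d+\sup\|v\|$. Then $\dist(Y-\lambda v(Y),K)\geq(\|\xi\|-M)_+$. Projecting $\xi$ onto a leading eigenvector of $A$, we obtain on $\{t\geq\tau\}$
\[
\E\bigl(\dist^2(Y-\lambda v(Y),K)\,|\,\cG\bigr)\geq c_\tau t,\qquad c_\tau=\E\bigl(|Z_1|-M/\sqrt\tau\bigr)_+^2>0.
\]
If $C\lambda\leq c_\tau$, this absorbs the error term of \eqref{err} on $\{t\geq\tau\}$. On $\{t<\tau\}$ the error term is at most $C\lambda^2\|A\|\sqrt\tau$.

The map $A\mapsto F_A$ is affine, and $I_p\leq\E A\leq\kappa I_p$ by $(\mathbf{C_1})$ and $(\mathbf{C_2})$. Hence for small $\lambda$, uniformly in $\theta$ and $Q$,
\[
-\lambda^{-2}\Delta_Q(\theta,\delta)\geq\min_\Theta F(v)-C\kappa\sqrt\tau.
\]
As $\tau$ and $v$ are arbitrary, $\liminf\lambda^{-2}G_\kappa(\Theta,\lambda)\geq\Lambda_\kappa(\Theta)$.\qed

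\subsection{Proof of the upper bound in \eqref{lim}}

Let $0<g<\limsup\lambda^{-2}G_\kappa(\Theta,\lambda)$. We must show that $\Lambda_\kappa(\Theta)\geq g$.

\medskip
\emph{Step 1: a field in the interior.} There are $\lambda_n\to0$ and estimators $\delta_n$ with values in $K$ whose gains are at least $g\lambda_n^2$. Put $v_n(y)=(y-\delta_n(y))/\lambda_n$, so that $\|v_n(y)\|\leq(\|y\|+d)/\lambda_n$. Fix a nonrandom $A$ with $I_p\leq A\leq\kappa I_p$, and let $\phi_n$ be the density of $\mathcal N_p(0,\lambda_nA)$. For this noise the bound on the gain reads
\begin{equation}\label{conv}
2\tr\bigl(A\nabla(v_n*\phi_n)\bigr)-\|v_n\|^2*\phi_n\geq g\quad\mbox{on }\Theta.
\end{equation}
Also $\|v_n*\phi_n\|^2\leq\|v_n\|^2*\phi_n$ by Jensen's inequality.

First take $A=I_p$ and integrate \eqref{conv} against $\chi^2$, where $\chi\in C_c^\infty(\Omega)$. For $N_n=\int\chi^2(\|v_n\|^2*\phi_n)$ we get
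\[
N_n\leq-4\int\chi\nabla\chi\cdot(v_n*\phi_n)\leq4\|\nabla\chi\|_{L^2}N_n^{1/2}.
\]
Thus $\int\|v_n\|^2(\chi^2*\phi_n)=N_n\leq16\|\nabla\chi\|_{L^2}^2$. Since $\chi^2*\phi_n\to\chi^2$ uniformly, $(v_n)$ is bounded in $L^2_{loc}(\Omega)$. Pass to a subsequence converging weakly in this space to some $\bar v$.

Let $\zeta$ be a smooth probability density supported in the ball of radius $\epsilon$ about the origin. Let $\Omega_\epsilon=\{x:\dist(x,\R^p\setminus\Omega)>\epsilon\}$. For any $A$ as above, convolving \eqref{conv} with $\zeta$ and using Jensen's inequality gives $F_A(v_n*\phi_n*\zeta)\geq g$ on $\Omega_\epsilon$.

At each $x\in\Omega_\epsilon$, the field $v_n*\phi_n*\zeta$ and its gradient converge to $\bar v*\zeta$ and its gradient. To see this, take a closed ball in $\Omega$ with centre $x$ and radius larger than $\epsilon$. On this ball the kernel $(\phi_n*\zeta)(x-\cdot)$ and its gradient converge uniformly, while $v_n$ converges weakly. The complement of the ball contributes $O(\lambda_n^{-1}e^{-c_1/\lambda_n})$ for some $c_1>0$. Therefore $F(\bar v*\zeta)\geq g$ on $\Omega_\epsilon$.

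We have shown that near any compact subset of $\Omega$ there is a smooth field $v_1$ with $F(v_1)\geq g$.

\medskip
\emph{Step 2: extension to the boundary.} Write $\Omega=\{\rho>0\}$, where $\rho$ is smooth on $\R^p$ and $\nabla\rho\neq0$ on $\partial\Omega$. For $0<h<1$ the field $v_2=-\nabla\rho/(\rho+h)$ is smooth near $\Theta$. On $\Theta$,
\begin{equation}\label{hardy}
F(v_2)\geq\frac{\|\nabla\rho\|^2}{(\rho+h)^2}-\frac C{\rho+h}\geq\frac{c_0}{(\rho+h)^2}-C_0,
\end{equation}
with positive constants independent of $h$. The second inequality holds because $\|\nabla\rho\|$ is bounded below near $\partial\Omega$, and $\rho$ is bounded below on the rest of $\Theta$.

Let $\chi$ be a fixed smooth step function of $\log\rho/\log h$, with values in $[0,1]$, equal to $0$ for $\rho\leq h$ and to $1$ for $\rho\geq\sqrt h$. On $\Theta$,
\begin{equation}\label{cut}
\|\nabla\chi\|\leq\frac{C_1}{(\rho+h)|\log h|}.
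\end{equation}
Take $v_1$ from Step 1 for the compact set $\{\rho\geq h\}$, and fix $0<\sigma<1$. For $I_p\leq A\leq\kappa I_p$,
\begin{align*}
F_A\bigl((1-\sigma)\chi^2v_1\bigr)
&\geq(1-\sigma)\bigl[\chi^2F_A(v_1)+\sigma\chi^2\|v_1\|^2+4\chi\,v_1\cdot A\nabla\chi\bigr]\\
&\geq(1-\sigma)\bigl[\chi^2g-4\kappa^2\|\nabla\chi\|^2/\sigma\bigr].
\end{align*}
By concavity of $F$ and \eqref{hardy}, the field $v=(1-\sigma)^2\chi^2v_1+\sigma v_2$ satisfies on $\Theta$
\[
F(v)\geq(1-\sigma)^2\chi^2g-\frac{4\kappa^2}\sigma\|\nabla\chi\|^2+\frac{\sigma c_0}{(\rho+h)^2}-\sigma C_0.
\]
Let $h$ be small. By \eqref{cut}, one half of the third term absorbs the second term. Where $\chi<1$ we have $\rho<\sqrt h$, so the other half exceeds $g$ there. Hence $F(v)\geq(1-\sigma)^2g-\sigma C_0$ on $\Theta$.

The field $v$ is smooth near $\Theta$, so it agrees near $\Theta$ with an element of $C_c^\infty(\R^p;\R^p)$. Letting $\sigma\to0$, we obtain $\Lambda_\kappa(\Theta)\geq g$.\qed

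\begin{thebibliography}{99}

\bibitem{ABG} A. Arapostathis, V.S. Borkar, M.K. Ghosh, Ergodic Control of Diffusion Processes, Cambridge University Press, 2012.

\bibitem{BL} P.E. Berkhin, B.Ya. Levit, Second-order asymptotically minimax estimates for the mean of a normal population, Problems Inform. Transmission 16 (1980) 212--229.

\bibitem{Bi} P.J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, Ann. Statist. 9 (1981) 1301--1309.

\bibitem{BrL} H.J. Brascamp, E.H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366--389.

\bibitem{Br} L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971) 855--903.

\bibitem{CC} L.A. Caffarelli, X. Cabr\'e, Fully Nonlinear Elliptic Equations, American Mathematical Society, 1995.

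\bibitem{GL} R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, Bernoulli 1 (1995) 59--79.

\bibitem{HL} J.L. Hodges, E.L. Lehmann, Some applications of the Cram\'er--Rao inequality, in: Proc. Second Berkeley Symp. Math. Statist. Probab., 1951, pp. 13--22.

\bibitem{JS} W. James, C. Stein, Estimation with quadratic loss, in: Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol. 1, 1961, pp. 361--379.

\bibitem{KPP} V.V. Konev, S.M. Pergamenshchikov, E.A. Pchelintsev, Estimation of a regression with the pulse type noise from discrete data, Theory Probab. Appl. 58 (2014) 442--457.

\bibitem{Le} B.Ya. Levit, On asymptotic minimax estimates of the second order, Theory Probab. Appl. 25 (1981) 552--568.

\bibitem{MP} \'E. Marchand, F. Perron, On the minimax estimator of a bounded normal mean, Statist. Probab. Lett. 58 (2002) 327--333.

\bibitem{P11} E. Pchelintsev, On improved estimation in a conditionally Gaussian regression, arXiv:1105.5036 (2011).

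\bibitem{P13} E. Pchelintsev, Improved estimation in a non-Gaussian parametric regression, Stat. Inference Stoch. Process. 16 (2013) 15--28; arXiv:1109.6493.

\bibitem{PPP} E.A. Pchelintsev, V.A. Pchelintsev, S.M. Pergamenshchikov, Improved robust model selection methods for a L\'evy nonparametric regression in continuous time, J. Nonparametr. Stat. 31 (2019) 612--628; arXiv:1710.03111.

\bibitem{St} C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135--1151.

\bibitem{Wa} G.N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}
\end{document}
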